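# Nonlinear consensus with dead zones on directed graphs: an exact criterion and a hardness result

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus protocols in which each relative state passes through an odd, nondecreasing function with a dead zone, such as the symmetric uniform quantizer. Wei, Yi, Sandberg and Johansson proved that neighboring agents approach each other's dead zone on undirected graphs, directed rings and directed trees. We determine how far this list extends. On every digraph and for all weights, an open set of initial states keeps two given agents apart by almost their distance through a common ancestor. Hence it is necessary that every two nodes be joined by a shortest undirected path that consists of two directed paths leaving one node. This condition is also sufficient if the functions are continuous at the ends of their dead zones, or if shortest paths are unique. For a uniform quantizer common to all edges, it holds exactly when *some* Filippov solution from each initial state reaches the target set. Deciding whether *all* Filippov solutions converge to that set is coNP-hard, even for unweighted, strongly connected digraphs that satisfy the condition.

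## I. Introduction

A quantizer with a dead zone hides small differences between neighboring agents. The natural goal of a consensus protocol that uses such measurements is therefore to bring every pair of neighbors within the dead zone. We denote the set of such states by $\mathcal H$.

The known results fall into two groups. The first uses reciprocal interaction. Quantized relative states on undirected graphs were treated in [2], [3], and reciprocal interactions of unequal strength in [4]. The recent work [5] on monotone sensing maps also assumes bidirectional edges. The second group allows directed graphs and treats quantization as a disturbance. For example, [6] proves convergence of second-order agents to a ball whose radius is obtained from a Lyapunov equation. Persistent disagreement in a different model, with quantized absolute states, is studied in [7].

The closest work, and the motivation for this paper, is that of Wei, Yi, Sandberg and Johansson [1]. For the symmetric quantizer, they show that all Filippov solutions converge to $\mathcal H$ on undirected graphs, directed rings and directed trees [1, Theorem V.3]. They also give a seven-node digraph with an equilibrium outside $\mathcal H$ [1, Example V.5]. This leaves open which digraphs have the property. We know of no earlier necessary and sufficient condition.

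We make three contributions, all for odd, nondecreasing functions with dead zones of positive width.

1. We prove a lower bound on the disagreement for every digraph and all weights. It yields a necessary condition (A) on the graph and its dead zones, which can be checked in cubic time.
2. We show that (A) is sufficient if the functions are continuous at the ends of their dead zones, or if shortest paths are unique. For a common uniform quantizer, (A) is equivalent to the existence of a solution reaching $\mathcal H$ from every initial state.
3. For a common uniform quantizer, we show that convergence of all Filippov solutions to $\mathcal H$ is coNP-hard to decide. Unless P = NP, the list in [1, Theorem V.3] cannot be completed by a condition checkable in polynomial time.

Section II fixes the notation. Section III contains the lower bound, and Section IV the matching convergence theorem. Section V treats the uniform quantizer, and Section VI concludes.

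## II. Preliminaries

Let $\mathcal G$ be a weakly connected digraph without loops on $n\ge2$ nodes. If there is an edge from $j$ to $i$, we say that $i$ *listens to* $j$, write $j\in N_i$, and denote the weight by $a_{ij}>0$. We put $N[i]=N_i\cup\{i\}$. Two nodes are *adjacent* if at least one listens to the other. The protocol is

$$
\dot x_i=X_i(x):=\sum_{j\in N_i}a_{ij}\,g_{ij}(x_j-x_i). \tag{1}
$$

The following assumption holds throughout.

**Assumption II.1.** For each adjacent pair, the function $g_{ij}=g_{ji}:\mathbb R\to\mathbb R$ is odd and nondecreasing. There is $\ell_{ij}>0$ such that $g_{ij}(z)=0$ for $|z|<\ell_{ij}$ and $g_{ij}(z)>0$ for $z>\ell_{ij}$.

The weights of opposite edges may differ. The target set is

$$
\mathcal H=\{x\in\mathbb R^n: |x_i-x_j|\le \ell_{ij}\text{ for all adjacent }i,j\}.
$$

A *solution* is a locally absolutely continuous function satisfying $\dot x\in\mathcal F[X](x)$ almost everywhere, where

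$$
\mathcal F[X](x)=\bigcap_{r>0}\ \bigcap_{S\text{ null}}\overline{\mathrm{co}}\,X(B(x,r)\setminus S)
$$

is the Filippov set-valued map. Since $X$ is odd, $-x$ is a solution whenever $x$ is.

**Property II.2.** For every solution there are measurable functions $\nu_{ij}=-\nu_{ji}$ such that, almost everywhere,

$$
\dot x_i=\sum_{j\in N_i}a_{ij}\nu_{ij},\qquad \nu_{ij}\in[g_{ij}(z^-),g_{ij}(z^+)],\quad z=x_j-x_i .
$$

In particular, $\nu_{ij}>0$ only if $x_j-x_i\ge\ell_{ij}$, and $\nu_{ij}<0$ only if $x_j-x_i\le-\ell_{ij}$.

*Proof.* The field $X$ is a constant matrix times a vector with one component $g_{ij}(x_j-x_i)$ for each adjacent pair. Apply the calculus for $\mathcal F$ from [10] and take a measurable selection. ∎

We also use the following closure property.

**Property II.3** ([11, §7, Lemma 1]). Let $\varepsilon_k\to0$, and let $x^k$ be absolutely continuous functions with $\dot x^k\in\mathrm{co}\bigcup_{\|y-x^k\|_\infty\le\varepsilon_k}\mathcal F[X](y)$ almost everywhere. If $x^k$ converges uniformly on a compact interval, its limit is a solution on that interval.

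A *path* is a sequence of distinct nodes $i_0,\dots,i_m$ in which consecutive nodes are adjacent. Its length is the sum of the corresponding $\ell_{ij}$. Let $d(u,v)$ be the length of a shortest path from $u$ to $v$. Thus $d$ ignores directions and weights.

A path is *ancestral* if, for some $0\le r\le m$, node $i_k$ listens to $i_{k+1}$ for all $k<r$ and to $i_{k-1}$ for all $k>r$. Information then flows from $i_r$ to both ends. Let $\vec d(u,c)$ be the least length of a path from $u$ to $c$ in which each node listens to the next, or $\infty$ if there is none. The *ancestral distance* is

$$
\sigma(u,v)=\min_c\,\big[\vec d(u,c)+\vec d(v,c)\big]\ \ge\ d(u,v).
$$

This quantity is known from work on common ancestors in acyclic digraphs [8]. We consider two conditions.

- **(A)** Every two nodes are joined by a shortest path that is ancestral. Equivalently, $\sigma=d$.
- **(A⁺)** Every shortest path is ancestral.

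Condition (A) is a metric analogue of the Church–Rosser property of rewriting systems [9]. It can be checked in $O(n^3)$ arithmetic operations by computing $d$ and $\vec d$.

## III. Systems on General Digraphs: A Lower Bound

In this section we construct invariant boxes on which two given agents stay apart. A set is *strongly invariant* if no solution leaves it. Inequalities between vectors are componentwise.

**Lemma III.1.** If $y_j\le y_i+\ell_{ij}$ whenever $j\in N_i$, then $\{x\le y\}$ is strongly invariant. If $y_j\ge y_i-\ell_{ij}$ whenever $j\in N_i$, then $\{x\ge y\}$ is strongly invariant.

*Proof.* For $0<\theta<1$, let $\phi(t)=\max_i(x_i(t)-\theta y_i)$. For almost every $t$ we have $\dot\phi=\dot x_i$ at each maximizing index $i$. For such an $i$ and all $j\in N_i$,

$$
x_j-x_i\le\theta(y_j-y_i)<\ell_{ij},
$$

so $\dot x_i\le0$. Hence $\phi$ is nonincreasing, and letting $\theta\to1$ proves the first claim. The second follows by changing signs. ∎

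Taking $y$ with equal components shows that solutions are bounded. They therefore extend to $[0,\infty)$ and are Lipschitz in time.

**Theorem III.2.** Let $u\neq v$ and $0\le s<\sigma(u,v)$. There is a strongly invariant box with nonempty interior on which $x_u-x_v\ge s$. The same box works for all weights and all functions with the given dead zones.

Consequently, if (A) fails, there is a nonempty open set of initial states from which every solution stays a fixed positive distance away from $\mathcal H$.

*Proof.* Choose a finite $S$ with $s<S\le\sigma(u,v)$, put $\eta=(S-s)/2$, and define

$$
y_i^-=\max\{S-\vec d(u,i),0\}-\eta,\qquad y_i^+=\min\{\vec d(v,i),S\}+\eta .
$$

For $j\in N_i$ we have $\vec d(\cdot,j)\le\vec d(\cdot,i)+\ell_{ij}$. Thus $y_j^-\ge y_i^--\ell_{ij}$ and $y_j^+\le y_i^++\ell_{ij}$. By Lemma III.1, the box $\{y^-\le x\le y^+\}$ is strongly invariant.

Since $\vec d(u,i)+\vec d(v,i)\ge S$, every side of the box has length at least $2\eta$. On the box, $x_u-x_v\ge S-2\eta=s$.

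If (A) fails, choose $u,v,s$ with $d(u,v)<s<\sigma(u,v)$. The last claim follows because $x_u-x_v\le d(u,v)$ on $\mathcal H$. ∎

**Remark III.3.** The proof uses only that an agent cannot move in a given direction unless a node it listens to is at least $\ell_{ij}$ away in that direction. The bound therefore also holds with time-varying or adaptive nonnegative gains.

**Example III.4.** Let all $\ell_{ij}=\Delta/2$. In [1, Example V.5], we have $d(3,5)=\Delta$ and $\sigma(3,5)=2\Delta$. No choice of weights repairs that example.

Balanced digraphs can fail as well. Take two directed rings of $m\ge3$ nodes that share one node, and let $u,v$ be the two nodes to which the shared node listens. Then $d(u,v)=\Delta$ and $\sigma(u,v)=m\Delta/2$. For each $r<m\Delta/4$, an open set of initial states therefore keeps the largest disagreement between neighbors at least $r$ forever.

## IV. Systems with Ancestral Shortest Paths

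In this section we show that, under either of two additional hypotheses, the obstruction in Theorem III.2 is the only one.

**Theorem IV.1.** Consider (1) with arbitrary positive weights.

1. Suppose each $g_{ij}$ is continuous at $\ell_{ij}$. Then all solutions converge to $\mathcal H$ if and only if (A) holds.
2. With no continuity assumption, (A⁺) implies that all solutions converge to $\mathcal H$. In particular, if shortest paths are unique, (A) is necessary and sufficient.

Under either sufficient condition, each solution converges to a single point of $\mathcal H$.

Shortest paths are unique for all vectors $(\ell_{ij})$ outside finitely many hyperplanes.

The proof needs two lemmas. Fix a solution, and write $\overline x_i=\limsup_{t\to\infty}x_i(t)$ and $\underline x_i=\liminf_{t\to\infty}x_i(t)$. Call node $i$ *quiet* if $x_i$ converges, with limit $x_i^*$, and $\int_t^{t+1}|\nu_{ij}|\to0$ for every $j\in N_i$.

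**Lemma IV.2.**

(i) If $i$ is quiet and $j\in N_i$, then $x_i^*-\ell_{ij}\le\underline x_j\le\overline x_j\le x_i^*+\ell_{ij}$.

(ii) If $x_i$ converges and $\int_t^{t+1}\max\{\nu_{ij},0\}\to0$ for all $j\in N_i$, then $i$ is quiet.

(iii) If $i$ is not quiet, there is $j\in N_i$ with $\overline x_j\ge\overline x_i+\ell_{ij}$ such that $j$ is not quiet or does not listen to $i$.

*Proof.* (i) Otherwise, for some $\eta>0$, we have $|x_j-x_i|\ge\ell_{ij}+3\eta$ at arbitrarily large times. As $x$ is Lipschitz, $|x_j-x_i|\ge\ell_{ij}+2\eta$ on an interval of fixed length after each such time. On these intervals $|\nu_{ij}|\ge g_{ij}(\ell_{ij}+\eta)>0$, so $i$ is not quiet.

(ii) We have $\sum_j a_{ij}\int_t^{t+1}\nu_{ij}=x_i(t+1)-x_i(t)\to0$. Hence the integrals of the negative parts tend to zero too.

(iii) Suppose first that $x_i$ converges. By (ii), some $j\in N_i$ has $\int_t^{t+1}\max\{\nu_{ij},0\}\not\to0$. Then $x_j\ge x_i+\ell_{ij}$ at arbitrarily large times, which gives the inequality. If $j$ listens to $i$, then $j$ is not quiet, because $|\nu_{ji}|=|\nu_{ij}|$.

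Suppose next that $x_i$ does not converge. If $\overline x_j<\overline x_i+\ell_{ij}$ for all $j\in N_i$, choose $c\in(\underline x_i,\overline x_i)$ larger than every $\overline x_j-\ell_{ij}$. At almost all large times, $x_i\ge c$ implies $\dot x_i\le0$. Since $x_i<c$ at arbitrarily large times, we get $\overline x_i\le c$, a contradiction. So some $j\in N_i$ satisfies the inequality. If this $j$ were quiet and listened to $i$, then (i) would give $\underline x_i\ge x_j^*-\ell_{ij}\ge\overline x_i$, which is false. ∎

Now define

$$
\delta=\max_{u,v}\big[\overline x_u-\underline x_v-d(u,v)\big],
$$

where $u=v$ is allowed. Then $\delta\ge0$, with equality exactly when $x$ converges to a point of $\mathcal H$. Call a maximizing pair $(u,v)$ *critical*.

**Lemma IV.3.** Let $(u,v)$ be critical.

(i) Every $j\in N_u$ satisfies $\overline x_j\le\overline x_u+\ell_{uj}$.

(ii) If $u$ is not quiet and $j$ is given by Lemma IV.2(iii), then $(j,v)$ is critical and $d(j,v)=d(u,v)+\ell_{uj}$.

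(iii) If $u$ is quiet and listens to a node $j$ with $d(j,v)=d(u,v)-\ell_{uj}$, then $x_j$ converges and $(j,v)$ is critical.

The mirror statements hold at $v$. Moreover, some critical pair has both nodes quiet.

*Proof.* Maximality and the triangle inequality give, for $j\in N_u$,

$$
\overline x_j\le\overline x_u+d(j,v)-d(u,v)\le\overline x_u+\ell_{uj}. \tag{2}
$$

This proves (i). In case (ii), both inequalities in (2) must be equalities. In case (iii), inequality (2) gives $\overline x_j\le x_u^*-\ell_{uj}$, while Lemma IV.2(i) gives $\underline x_j\ge x_u^*-\ell_{uj}$.

The mirror statements follow by considering $-x$. By (ii) and its mirror, both nodes of a critical pair of largest distance are quiet. ∎

*Proof of Theorem IV.1.* Necessity follows from Theorem III.2. For sufficiency we show that $\delta=0$.

*Part 1.* Among critical pairs with both nodes quiet, choose $(u,v)$ of least distance. If $u=v$, then $\delta=0$. Otherwise, by (A), one end of some shortest path from $u$ to $v$ listens to its neighbor $j$ on that path. By symmetry, assume this end is $u$.

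By Lemma IV.3(iii), $x_j$ converges and $(j,v)$ is critical. Lemma IV.3(i), applied to $(j,v)$, gives $\limsup(x_k-x_j)\le\ell_{jk}$ for all $k\in N_j$. Continuity at $\ell_{jk}$ now yields $\max\{\nu_{jk},0\}\to0$. By Lemma IV.2(ii), $j$ is quiet. This contradicts the choice of $(u,v)$.

*Part 2.* Suppose $\delta>0$. Choose a critical pair of least distance and a shortest path joining it. We claim that this path has the following property:

> ($*$) Each quiet end has a neighbor on the path and does not listen to it.

If the path is a single node, that node does not converge, since $\delta>0$. So it is not quiet. If the path has an edge, ($*$) follows from minimality and Lemma IV.3(iii).

As long as an end is not quiet, extend the path at that end by the node from Lemma IV.3(ii) or its mirror. The result is again a shortest path joining a critical pair. By Lemma IV.2(iii), it still satisfies ($*$).

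A path has at most $n$ nodes, so the process stops with both ends quiet. The final path has at least one edge, and neither end listens to its neighbor on it. It is a shortest path that is not ancestral, contrary to (A⁺). ∎

**Corollary IV.4.** All solutions converge to $\mathcal H$ for every choice of weights and of functions satisfying Assumption II.1 if and only if every path of $\mathcal G$ is ancestral.

*Proof.* Sufficiency follows from part 2 of Theorem IV.1. If some path is not ancestral, set $\ell_{ij}=1$ on its edges and $\ell_{ij}=n$ elsewhere. It becomes the unique shortest path between its ends, so (A) fails. ∎

**Remark IV.5.** Every path is ancestral if all edges are bidirectional. The same holds if every node listens to at most one node, as in a directed ring or tree. Thus the three cases of [1, Theorem V.3] are instances of Corollary IV.4.

With equal dead zones, (A) also holds on every connected Cayley digraph of a finite abelian group, including directed tori and circulant digraphs. Indeed, the steps of a shortest path commute, so those in the listening direction can be taken first.

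## V. Applications to the Uniformly Quantized Protocol

In this section every $g_{ij}$ is the symmetric quantizer $\Delta\lfloor z/\Delta+\frac12\rfloor$. It is discontinuous at the ends of its dead zone, and shortest paths need not be unique, so Theorem IV.1 leaves a gap between (A) and (A⁺).

Values at the jumps do not affect $\mathcal F[X]$. After rescaling state and time, the protocol is

$$
\dot x_i=X_i(x)=\sum_{j\in N_i}a_{ij}\,q(x_j-x_i), \tag{3}
$$

where $q$ is odd, vanishes on $[-1,1]$, and equals $k$ on $(2k-1,2k+1]$ for each integer $k\ge1$. All $\ell_{ij}$ now equal 1.

### A. Existence of a converging solution

**Theorem V.1.** For (3) with arbitrary positive weights, the following are equivalent.

1. Condition (A) holds.
2. From every initial state, some solution enters $\mathcal H$ in finite time and stays there.
3. The initial states from which some solution converges to $\mathcal H$ are dense.

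*Proof.* Clearly 2 implies 3, and 3 implies 1 by Theorem III.2. Assume (A) and fix an initial state $x^0$.

*(i) Interpolation.* Let $\varepsilon$ be the reciprocal of a positive integer, and let $q_\varepsilon$ interpolate $q$ linearly on the grid $\varepsilon\mathbb Z$. This function satisfies Assumption II.1 with $\ell_{ij}=1$ and is $1/\varepsilon$-Lipschitz. Since $q_\varepsilon(1)=0$ and $q_\varepsilon(1+\varepsilon)=1$,

$$
\min\{r,\varepsilon\}\le\varepsilon\,q_\varepsilon(1+r)\le\max\{r,0\}\qquad(r\in\mathbb R). \tag{4}
$$

Let $X^\varepsilon$ be the field (3) with $q_\varepsilon$ in place of $q$, and let $x=x^\varepsilon$ be its solution from $x^0$. Put

$$
V(x)=\max_{u,v}\,[x_u-x_v-d(u,v)].
$$

This function is nonnegative and vanishes exactly on $\mathcal H$.

Fix $t_0$, and let $V_0=V(x(t_0))$ and $y_i=\max_u[x_u(t_0)-d(u,i)]$. Then $y\in\mathcal H$ and $y-V_0\mathbf 1\le x(t_0)\le y$. Both inequalities persist by Lemma III.1, so $V(x(t))\le V_0$ for $t\ge t_0$.

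*(ii) A rate independent of $\varepsilon$.* For $t\ge t_0$, the quantities

$$
r_{uv}=V_0+d(u,v)-x_u+x_v
$$

are nonnegative, and $r_{uu}=V_0$. For $u\ne v$,

$$
\dot r_{uv}=\sum_{j\in N_u}a_{uj}q_\varepsilon(x_u-x_j)+\sum_{j\in N_v}a_{vj}q_\varepsilon(x_j-x_v). \tag{5}
$$

For $j\in N_u$ we have

$$
x_u-x_j=r_{jv}-r_{uv}+d(u,v)-d(j,v)\ge-1-r_{uv}.
$$

Likewise, $x_j-x_v\ge-1-r_{uv}$ for $j\in N_v$. By (4) and oddness, each value of $q_\varepsilon$ in (5) is at least $-r_{uv}/\varepsilon$.

By (A), we can replace one of $u,v$ by a node it listens to and obtain a pair $(u',v')$ at distance $d(u,v)-1$. The corresponding argument in (5) is $1+r_{u'v'}-r_{uv}$. By (4), the value of $q_\varepsilon$ there is at least $(\min\{r_{u'v'},\varepsilon\}-r_{uv})/\varepsilon$. Let $\alpha$ be the least edge weight and $K=2\max_i\sum_ja_{ij}$. We obtain

$$
\varepsilon\,\dot r_{uv}\ge-Kr_{uv}+\alpha\min\{r_{u'v'},\varepsilon\}. \tag{6}
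$$

Put $\gamma=\alpha/(2K)<1$. Integrating (6) and using $1-e^{-1}>1/2$, induction on $m=d(u,v)$ gives

$$
r_{uv}(t)\ge\gamma^m\min\{V_0,\varepsilon\}\qquad\text{for }t\ge t_0+m\varepsilon/K .
$$

With $D=\max_{u,v}d(u,v)$, it follows that

$$
V(x(t_0+D\varepsilon/K))\le V_0-\gamma^D\min\{V_0,\varepsilon\}.
$$

Since $t_0$ is arbitrary, we can iterate. Thus $V(x^\varepsilon(t))\le\varepsilon$ for $t\ge T+D\varepsilon/K$, where $T=DV(x^0)/(K\gamma^D)$.

*(iii) Passage to the limit.* The functions $x^\varepsilon$ are uniformly bounded and uniformly Lipschitz. A subsequence converges locally uniformly, and its limit lies in $\mathcal H$ for $t\ge T$. It remains to show that this limit solves (3).

We use the standard device of rounding with a random shift. For $z\in\mathbb R^n$ and $\omega$ uniform on $[0,1]$, let $z_i^\omega=\varepsilon\lfloor z_i/\varepsilon+\omega\rfloor$. The difference $z_j^\omega-z_i^\omega$ takes values in two consecutive grid points and has mean $z_j-z_i$. Hence

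$$
X^\varepsilon(z)=\int_0^1X(z^\omega)\,d\omega .
$$

Also, $X(y)\in\mathcal F[X](y)$ for every $y$. Indeed, $q$ rounds ties toward zero, so for each small $\mu>0$ the field equals $X(y)$ on a neighborhood of $(1-\mu)y$. Since $\|z^\omega-z\|_\infty\le\varepsilon$, Property II.3 applies. ∎

### B. Convergence of all solutions

Condition (A) does not force every solution of (3) to converge to $\mathcal H$.

**Example V.2.** Let nodes $1,2,3,4$ listen to $2,3,4,1$, respectively, with weight 2. Let nodes 1 and 3 also listen to node 5 with weight 1. Any two nodes have ancestral distance at most 2, so (A) holds.

The state $x=(2,3,2,3,0)$ lies outside $\mathcal H$. For small $\mu>0$, the field equals $(1,0,-1,0,0)$ near $x+\mu(1,2,3,0,0)$ and the opposite vector near $x+\mu(3,0,1,2,0)$. Hence $0\in\mathcal F[X](x)$, and $x$ is a constant solution. In particular, continuity cannot be dropped from part 1 of Theorem IV.1.

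We will show that such solutions are hard to detect. The next lemma restricts their form.

**Lemma V.3.** Suppose a solution of (3) does not converge to a point of $\mathcal H$. Let $M=\max_i\overline x_i$ and $m=\min_i\underline x_i$, and put

$$
U^+=\{i:\overline x_i=M\},\qquad U^-=\{i:\underline x_i=m\}.
$$

Then $M-m>2$, all nodes of $U^+\cup U^-$ are quiet, and $N[u]\cap N[v]=\varnothing$ for all $u\in U^+$ and $v\in U^-$.

*Proof.* By Lemma IV.3, some critical pair has both nodes quiet. Since $\delta>0$, Lemma IV.2(i) shows that its distance is at least 2. Thus $M-m\ge\delta+2>2$.

The nodes of $U^\pm$ are quiet by Lemma IV.2(iii) and its mirror. By Lemma IV.2(i), a node $j\in N[u]\cap N[v]$ would satisfy $M-1\le\underline x_j\le\overline x_j\le m+1$, which is impossible. ∎

**Corollary V.4.** If $N[u]\cap N[v]\neq\varnothing$ for all $u,v$, then every solution of (3) converges to a point of $\mathcal H$, for all weights.

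These are the neighbor-shared digraphs of [12]. By a union bound, they form a fraction at least $1-\binom n2(3/4)^{n-2}$ of all digraphs on $n$ labeled nodes. So the conclusion of [1, Theorem V.3] holds on almost all digraphs. Recognizing exactly where it holds is nevertheless hard.

**Theorem V.5.** It is coNP-hard to decide whether all solutions of (3) converge to $\mathcal H$. This remains true for strongly connected digraphs with unit weights that satisfy (A) and have $d(u,v)\le2$ for all $u,v$.

*Proof.* We reduce from Set Splitting, which is NP-complete [13, Problem SP4]. An instance is a nonempty family $\mathcal C$ of subsets of $\{1,\dots,k\}$. The question is whether some partition $P^+\cup P^-$ has both parts meeting every $C\in\mathcal C$. Encoding such a partition by two disjoint groups of agents is in the spirit of the hardness proof for network robustness in [14].

Adding two new elements, and the set consisting of them, does not change the answer. We may therefore assume that every element is missing from some $C$, and that every $C$ misses some element.

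*(i) The digraph.* For each sign $s\in\{+,-\}$, create the following nodes:

- a hub $h^s$;
- a set $L^s$ of $k^2$ nodes, with $k$ nodes carrying each label $p\in\{1,\dots,k\}$;
- a test node $w^s_{C,v}$ for each $C\in\mathcal C$ and each $v\in L^{-s}$.

The edges all have weight 1 and are given by the table.

| Node | Listens to |
|---|---|
| $h^s$ | $h^{-s}$ and all of $L^s$ |
| a node of $L^s$ with label $p$ | $h^s$, the nodes of $L^{-s}$ with label $p$, and all $w^s_{C,v}$ with $p\notin C$ |
| $w^s_{C,v}$ | $h^+$, $h^-$, $v$, and the nodes of $L^s$ with label in $C$ |

The construction takes polynomial time. Every node listens to a hub, the hubs listen to each other and together to all labeled nodes, and every test node has a labeled listener. So the digraph is strongly connected.

The sets $N[u]$ and $N[v]$ share a hub unless one of $u,v$ lies in $L^+$ and the other in $L^-$. For $u\in L^+$ and $v\in L^-$, choose $C$ missing the label of $u$. Then $u$ listens to $w^+_{C,v}$, which listens to $v$. Thus $\sigma\le2$ for all pairs. Since adjacent pairs have $\sigma=1$, condition (A) holds and $d\le2$.

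*(ii) A failing solution gives a splitting.* Suppose a solution does not converge to a point of $\mathcal H$, and apply Lemma V.3. The sets $U^\pm$ are nonempty. Because of the hubs, after replacing $x$ by $-x$ if necessary, we have $U^+\subset L^+$ and $U^-\subset L^-$. No label occurs in both sets, since nodes of opposite signs with equal labels are adjacent.

Suppose some $C\in\mathcal C$ contains no label of $U^+$. Choose $u\in U^+$ and $v\in U^-$, and let $w=w^+_{C,v}$. The quiet node $u$ listens to $w$, so

$$
\underline x_w\ge M-1>m+1 .
$$

Since $w$ listens to $v$, Lemma IV.2(i) shows that $w$ is not quiet. By Lemma IV.2(iii), $w$ listens to a node $j$ with $\overline x_j\ge\overline x_w+1\ge M$. Then $j\in U^+\subset L^+$, and by the table its label lies in $C$. This is a contradiction.

By symmetry, every $C$ also contains a label of $U^-$. The labels of $U^+$ and their complement therefore split $\mathcal C$.

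*(iii) A splitting gives a failing solution.* Let $P^+,P^-$ split $\mathcal C$. Now let $U^s$ denote the nodes of $L^s$ with labels in $P^s$, and put

$$
T^s=\{w^s_{C,v}:C\in\mathcal C,\ v\in U^{-s}\}.
$$

Identifying $s$ with $\pm1$, define

$$
x_i=\begin{cases}
1.2\,s,& i\in U^s,\\
0.2\,s,& i\in T^s,\\
0.4\,s,& i=h^s,\ \text{ or } i\in L^{-s}\setminus U^{-s},\ \text{ or } i=w^s_{C,v}\notin T^s .
\end{cases}
$$

Adjacent nodes differ by at most $0.8$, with two exceptions.

- Pairs in $U^s\times T^s$ differ by exactly 1.
- Each $w^s_{C,v}\in T^s$ differs from $v$ by $1.4$. This contributes $-s$ to the velocity of $w^s_{C,v}$. It contributes nothing to that of $v$, which does not listen to this test node.

In particular, $x\notin\mathcal H$. We show that $0\in\mathcal F[X](x)$.

Choose labels $p^+\in P^+$ and $p^-\in P^-$. Call $w^s_{C,v}\in T^s$ *eligible* if $p^s\in C$, and let $R$ be any set of eligible nodes. Define

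$$
\xi_i=\begin{cases}
2s,& i\in U^s\text{ with label }p^s,\\
s,& i\in T^s\cap R,\\
3s,& i\in T^s\setminus R,\\
0,&\text{otherwise.}
\end{cases}
$$

For small $\mu>0$, no difference between adjacent nodes at $x+\mu\xi$ lies at a jump of $q$. A pair $(u,w)\in U^s\times T^s$ differs there by more than 1 exactly when $u$ has label $p^s$ and $w\in R$. In that case $w$ listens to $u$, and $u$ does not listen to $w$. Each $w\in R$ belongs to $k$ such pairs.

Hence, near $x+\mu\xi$, the field is the constant vector with entries

$$
s\,(k\,\mathbf 1_{\{w\in R\}}-1)\ \text{ at }w\in T^s,\qquad 0\ \text{ at all other nodes}. \tag{7}
$$

Every vector of the form (7) therefore belongs to $\mathcal F[X](x)$.

Now choose each $p^s$ uniformly from $P^s$, and include each eligible node $w^s_{C,v}$ in $R$ with probability

$$
\frac{|P^s|}{k\,|C\cap P^s|}\le1 .
$$

This node is eligible with probability $|C\cap P^s|/|P^s|$, so it belongs to $R$ with probability $1/k$. The mean of (7) is thus zero. By convexity, $0\in\mathcal F[X](x)$, and $x$ is a constant solution outside $\mathcal H$.

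By (ii) and (iii), all solutions converge to $\mathcal H$ exactly when $\mathcal C$ has no splitting. ∎

**Remark V.6.** The hardness depends on the jumps of the quantizer and on requiring convergence of every Filippov solution. On the same digraphs, Theorem IV.1 gives convergence of all solutions for each interpolant $q_\varepsilon$. By Theorem V.1, a second solution of (3) leaves the equilibrium constructed above and reaches $\mathcal H$.

## VI. Conclusion

For odd, nondecreasing interactions with dead zones, the ancestral distance bounds the worst-case disagreement from below on every digraph, whatever the weights. Equality of the ancestral and undirected distances is the exact condition for convergence to $\mathcal H$ when the interactions are continuous at the ends of their dead zones, or when shortest paths are unique. For a common uniform quantizer, it is the exact condition for a converging solution to exist from every initial state. The stronger property studied in [1], convergence of all Filippov solutions, holds on almost all digraphs but is coNP-hard to recognize.
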